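# A Coreset Trichotomy for Near-Semialgebraic Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset replaces $n$ input points by a weighted subset that preserves the total loss of every query up to a factor $1\pm\varepsilon$. Whether small coresets exist is usually settled one loss at a time. Tukan, Maalouf and Feldman gave a common treatment of near-convex losses, and asked for larger families that need no central symmetry.

We determine the optimal dependence on $n$ for every semialgebraic loss, assuming neither convexity nor symmetry. Only three behaviors occur: the worst-case coreset size is $O(1)$, $\Theta(\log n)$, or exactly $n$. The same holds for the total sensitivity. One deterministic linear-time construction attains these sizes, and the case that applies can be computed from the formula of the loss. The classification extends to losses of finite VC dimension that are comparable to a power of a semialgebraic function. It fails for general convex losses, where $\Theta(\log\log n)$ occurs.

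## 1 Introduction

Many learning problems are specified by a set $A$ of possible data points, a set $X$ of queries, and a loss $f:A\times X\to[0,\infty)$. The input is a finite multiset $P$ of points of $A$, and a query $x$ costs $F(x)=\sum_{p\in P}f(p,x)$.

**Coresets.** A small weighted subset that approximates $F$ everywhere can replace $P$ in any later optimization, including a constrained one. Some losses, such as $k$-means, have such subsets of size independent of $n=|P|$. Others, such as clustering by lines, need a size that grows slowly with $n$. For the hinge loss, there are inputs from which no point can be removed.

**Sensitivity sampling.** The framework of [4, 8, 11] reduces coreset construction to bounding the *sensitivities* $s(p)=\sup_x f(p,x)/F(x)$. It does not say which losses have small sensitivities, or how to compute them.

**From single losses to families.** Tukan, Maalouf and Feldman [19] call this the "paper per problem" difficulty. They treat *near-convex* functions, which are comparable to $g^z+h^z$. Here $g$ is convex and homogeneous, its total loss has a centrally symmetric level set, and $h$ varies little between points. They ask how to remove the symmetry and reach much broader families. Their appendix also proposes that a sublinear sensitivity bound can be improved to a polylogarithmic coreset size.

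### 1.1 Problem Statement

We ask how far such a program can go. Which growth rates can the optimal coreset size have, and can one method attain them all? We keep the comparability condition of [19] and replace its geometric conditions by an algebraic one.

A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. Such functions are closed under arithmetic, rational powers, case distinctions, and finite-valued infima and suprema over auxiliary variables.

**Definition 1 (Near-semialgebraic functions).** Let $A,X$ be semialgebraic sets. The *weighted version* of a loss $f:A\times X\to[0,\infty)$ is $\hat f((p,w),x)=wf(p,x)$, for $w>0$. We call $f$ *near-semialgebraic* if:

(i) $c_1g^z\le f\le c_2g^z$ for a semialgebraic $g\ge0$ and real numbers $c_1,c_2,z>0$.

(ii) The ranges $\{(p,w):wf(p,x)\ge\tau\}$, over $x\in X$ and $\tau\ge0$, have VC dimension at most some finite $d'\geq1$.

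Every semialgebraic loss satisfies both conditions. A near-convex function with fixed semialgebraic $g,h$ satisfies (i), using $\max\{g,h\}$. Throughout, $f$ is fixed and implicit constants may depend on it, including on its dimension.

## 2 Related Work

**Specific families.** Sharp or nearly sharp bounds are known for sums of norms [9] and for $\ell_1$ [17]. For many $M$-estimators the total sensitivity is $O(\log n)$ in fixed dimension [15]. The same bound holds for $k$-line clustering, and is tight for two lines in the plane [21]. Generic sampling [4] turns such bounds into coresets of size $O(\log n\log\log n)$.

**General criteria.** Varadarajan and Xiao [20] obtain logarithmic sensitivity bounds by repeatedly removing $L_\infty$ coresets. Inputs in which each point dominates some query are a standard source of lower bounds; see [18]. For $0/1$-valued losses, Brakensiek and Guruswami [3] characterize unweighted and weighted sparsification by non-redundancy and chain length, up to factors polylogarithmic in $n$. Those factors were reduced in [13], and a theory for real-valued codes appears in [10].

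Our isolated sequences and peeling procedure build on these ideas. Characterizations that lose a logarithm do not separate constant from logarithmic size. That separation is our main result, and we know of no earlier version of it for general semialgebraic losses.

**Real algebraic tools.** We use Pór's Ramsey theorem for vector sequences [16], and the fact that semialgebraic sets become polyhedral on a logarithmic scale [1, 2]. The idea of reading signs from dominant terms along fast-growing sequences is taken from Bukh and Matoušek [5], who used it to decide one-dimensional Ramsey statements.

## 3 Our contribution

We provide:

(i) A trichotomy. For every near-semialgebraic loss, the optimal coreset size and the total sensitivity are both $O(1)$, both $\Theta(\log n)$, or both $n$; see Theorem 8.

(ii) A generic construction that attains these sizes. For a fixed semialgebraic loss and fixed $\varepsilon$, it is deterministic and takes $O(n)$ time.

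(iii) A procedure that determines the case from the formula of the loss, and a two-point inequality that characterizes the constant case; see Theorem 9 and Corollary 10.

(iv) Tight bounds in $n$ for several losses, and a convex example showing that the algebraic hypothesis cannot simply be dropped; see Section 6.

### 3.1 Novelty

**Controlling the weights.** If a loss has no constant-size coresets, then it has arbitrarily large weighted inputs in which every point is essential. Replacing weights by repeated points gives a lower bound, but its rate depends on the size of the weights. We prove that $k$ essential points can always be obtained with weights at most $B^k$, where $B$ depends only on the loss. This excludes every rate strictly between $1$ and $\log n$.

**Convexity on a logarithmic scale.** The $f$-SVD of [19] chooses coordinates for the queries. We choose coordinates for the polynomials in the points and in the queries, and then take logarithms. The loss becomes piecewise affine. A jump or a concave bend gives a one-dimensional hard instance with geometric weights. If there is neither, the piecewise affine function is convex. The essential points then force the loss to spike above it, which again gives a hard instance.

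## 4 Preliminaries

**Notations.** We write $[k]=\{1,\dots,k\}$. Inputs may contain repeated points. Running times refer to the real RAM.

**Definition 2 ($\varepsilon$-coreset).** Let $\varepsilon\in(0,1)$. A subset $S\subseteq P$ with positive weights $w$ is an *$\varepsilon$-coreset* if
$$\Big|\sum_{p\in S}w(p)f(p,x)-F(x)\Big|\le\varepsilon F(x)\qquad\text{for all }x\in X.$$
Let $m_f(n,\varepsilon)$ be the least size that suffices for all inputs with at most $n$ points. Let $t_f(n)$ be the supremum of $\sum_p s(p)$ over these inputs, with $0/0=0$.

An *$\alpha$-approximation* of $P$ is a multiset of its points in which each range $\{p:f(p,x)\ge\tau\}$ has the same relative size as in $P$, up to $\pm\alpha$.

**Theorem 3 ([12, 6]).** *If the ranges have VC dimension at most $d'$, then $\alpha$-approximations of size $O(d'/\alpha^2)$ exist. For a fixed semialgebraic family of ranges and fixed $\alpha$, one can be computed deterministically in $O(|P|)$ time.*

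The algorithm of [6] returns an $\alpha/2$-approximation of constant size. Exhaustive search within it gives the stated size.

## 5 Coresets for near-semialgebraic loss functions

All proofs are in the appendices.

### 5.1 Bounding the sensitivity

**Definition 4 (Isolation and ladders).** Let $r\ge2$ and $C\ge1$. A sequence $(p_i,x_i)_{i\in[r]}$ is *$(r,C)$-isolated* if
$$f(p_i,x_i)>Cf(p_j,x_i)\qquad\text{for all }i\ne j.$$
The loss is *isolating* if it has such sequences for all $r$ and $C$.

A *$B$-ladder of length $k$* is a sequence $(p_i,w_i,x_i)_{i\in[k]}$ with $1\le w_i\le B^k$, $f(p_i,x_i)>0$, and
$$w_jf(p_j,x_i)\le 2^{-|i-j|}\,w_if(p_i,x_i)\qquad\text{for all }i,j.$$

**Lemma 5.** *Let $f$ be any loss.*

*(i) If $f$ has no $(r,C)$-isolated sequence, then $t_f(n)\le2rC(1+\ln n)$.*

*(ii) If $\hat f$ has no $(r,C)$-isolated sequence, then $t_f(n)\le r^2C$.*

The next theorem is the main technical result.

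**Theorem 6 (Ladders).** *Let $g$ be a semialgebraic loss. Suppose that for all $r$ and $C$ there are $(p_i,x_i)_{i\in[r]}$ with*
$$g(p_i,x_i)\,g(p_j,x_j)>C\,g(p_i,x_j)\,g(p_j,x_i)\qquad\text{for all }i\ne j.\tag{1}$$
*Then there is a constant $B$ such that $g$ has $B$-ladders of every length.*

### 5.2 The coreset construction

Algorithm 1 repeatedly finds points whose loss is always matched, up to a factor $C$, by a constant fraction of the remaining points. It summarizes these points and removes them.

**Algorithm 1:** $\mathrm{Coreset}(P,f,r,C,\varepsilon)$

*Input:* A multiset $P$, a loss $f$ with no $(r,C)$-isolated sequence, and $\varepsilon\in(0,1)$.
*Output:* A weighted set that satisfies Lemma 7.

1. While $|P|>\varepsilon^{-2}$:
   - (a) Compute a $1/(16r)$-approximation $R$ of $P$.
   - (b) Let $L$ consist of the $p\in P$ such that, for every $x$, at least $|R|/(8r)$ points $q\in R$ satisfy $Cf(q,x)\ge f(p,x)$.
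   - (c) Output an $\varepsilon/(16rC)$-approximation of $L$, with equal weights that sum to $|L|$.
   - (d) Set $P:=P\setminus L$.
2. Output the remaining points with weight $1$.

**Lemma 7.** *If the ranges of $f$ have VC dimension at most $d'$, then Algorithm 1 returns an $\varepsilon$-coreset of size $O\big(d'r^2C^2\varepsilon^{-2}\log(2+\varepsilon^2n)\big)$. For fixed semialgebraic $f$ and fixed $\varepsilon$, it takes $O(n)$ time.*

**Theorem 8 (Trichotomy).** *Let $f$ be near-semialgebraic. Exactly one of the following cases holds, and its bounds apply to every $\varepsilon\in(0,1)$.*

*(i) **Constant:** $\hat f$ is not isolating. Then $t_f(n)=O(1)$ and $m_f(n,\varepsilon)=O(\varepsilon^{-2})$. The size bound also holds for weighted inputs.*

*(ii) **Logarithmic:** $\hat f$ is isolating and $f$ is not. Then $t_f(n)=\Theta(\log n)$ and*
$$\Omega_\varepsilon(\log n)\le m_f(n,\varepsilon)\le O(\varepsilon^{-2}\log n).$$

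*(iii) **Linear:** $f$ is isolating. Then $t_f(n)=m_f(n,\varepsilon)=n$.*

*If $f$ is semialgebraic and $\varepsilon$ is fixed, coresets of these sizes can be computed deterministically in $O(n)$ time.*

Upper bounds therefore improve automatically. A single pair $n_0,\varepsilon_0$ with $m_f(n_0,\varepsilon_0)<n_0$ implies size $O(\varepsilon^{-2}\log n)$. A bound of $o(\log n)$ for one $\varepsilon_0$ implies size $O(\varepsilon^{-2})$.

**Theorem 9.** *There is an algorithm that, given a formula with rational coefficients for the function $g$ of Definition 1, determines which case of Theorem 8 holds.*

When $f=g$ is not isolating, suitable integers $r,C$ can then be found by trying all pairs with Tarski's decision procedure.

## 6 Applications

**Table 1.** Optimal coreset size for fixed dimension and fixed $\varepsilon$.

| Loss | Size | Reference |
|---|---|---|
| $k$-means | $O(1)$ | known [11] |
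| Outlier resistant loss of [19] | $\Theta(\log n)$ | Corollary 11 |
| Huber and Tukey regression | $\Theta(\log n)$ | Corollary 11 |
| Clustering by two lines in the plane | $\Theta(\log n)$ | Corollary 12 |
| A convex loss outside Definition 1 | $\Theta(\log\log n)$ | Proposition 13 |

Within our family, the following condition is the exact replacement for convexity and symmetry.

**Corollary 10 (Exchange criterion).** *A near-semialgebraic loss has coresets of size independent of $n$ if and only if there are $r,C$ with the following property. Among any $r$ pairs $(p_i,x_i)$, there are $i\neq j$ with*
$$f(p_i,x_i)f(p_j,x_j)\le Cf(p_i,x_j)f(p_j,x_i).$$

**Corollary 11 (Outlier resistant functions).** *Let $A=X=\mathbb R^d$ with $d\ge2$, and let $z\ge1$ be rational. The loss $\min\{|p^Tx|,\|x\|_z\}$ is logarithmic. So are the Huber and Tukey biweight losses of $p^Tx$.*

For the first loss, [19] states a bound that depends on the input only through a parameter $\gamma$. The value assigned to $\gamma$ there equals $1$ on our hard inputs, so that bound cannot hold as stated; see Appendix E.

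**Corollary 12 (Line clustering).** *For fixed $k,d$, the distance to the nearest of $k$ lines in $\mathbb R^d$ has $\varepsilon$-coresets of size $O(\varepsilon^{-2}\log n)$. The dependence on $n$ is optimal already for $k=d=2$.*

**Proposition 13.** *Let $f(p,x)=px\,(1+\max\{0,\ln(px)\})$ for $p,x>0$. This loss is convex in $x$, and $m_f(n,\varepsilon)=\Theta_\varepsilon(\log\log n)$.*

## 7 Conclusions and open problems

For a fixed semialgebraic loss, the dependence of the coreset size on $n$ can be determined and attained mechanically. We do not determine the dependence on the dimension, or on a regularization parameter that varies with $n$. Geometric frameworks such as [9, 19] are still needed for that. We also give no useful time bound for Theorem 9. It remains open which growth rates occur when the formula of the loss may contain $\exp$ and $\ln$.

## Appendix A. Our tools

Let $K$ be an ultrapower of $\mathbb R$ by a nonprincipal ultrafilter on $\mathbb N$. An element of $K$ is *finite* if its absolute value is bounded by an ordinary integer. We use three standard facts [14].

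- **Transfer.** The ordered fields $K$ and $\mathbb R$ satisfy the same first-order sentences with real parameters. In particular, semialgebraic sets and functions extend to $K$.
- **Choice.** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **Saturation.** If an increasing sequence of semialgebraic sets over $K$ covers a semialgebraic set, then one member covers it.

Identify two positive elements of $K$ when their ratio and its inverse are both finite. The quotient group $\Gamma$, written additively, is a nontrivial ordered $\mathbb Q$-vector space. Let $\operatorname{Log}:K_{>0}\to\Gamma$ be the quotient map, and put $\operatorname{Log}0=-\infty$.

A term of a finite sum *dominates* if its absolute value has strictly larger Log than that of every other term. The sum then has the sign of that term, and their absolute values have the same Log.

An *affine function* on $\Gamma^N$ has rational coefficients and a constant term in $\Gamma$. A set is *semilinear* if it is defined by the signs of finitely many affine functions. It is *homogeneous* if all their constant terms are zero.

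**Lemma 14 (Preparation).** *For a semialgebraic loss $g$ there is a finite set $\mathcal Q$ of polynomials in $(p,x)$ with the following property. On each subset of $A\times X$ obtained by fixing all their signs, either $g=0$, or $g$ is within a constant factor of $|Q/Q'|^{1/m}$. Here $m\geq 1$ is an integer, and $Q,Q'\in\mathcal Q$ do not vanish on the subset.*

*Proof.* Suppose $t=g(p,x)>0$. The fiber of the graph over $(p,x)$ is the single point $t$. Hence $t$ is a root of some defining polynomial $\sum_{l=0}^DQ_l(p,x)t^l$ that is not identically zero in $t$.

The term of largest absolute value is within a factor $D$ of another term. So $t$ is within a factor $D$ of $|Q_l/Q_{l'}|^{1/(l'-l)}$ for some $l<l'$ with $Q_lQ_{l'}\ne0$. These finitely many semialgebraic conditions, together with $g=0$, cover $A\times X$. Let $\mathcal Q$ contain all the $Q_l$ and the polynomials that define these conditions. ∎

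The next fact is known in several forms [1, 2]. We include a proof of the form that we need.

**Lemma 15 (Logarithmic images).** *Let $\Phi(\theta,y)$ be a parameter-free first-order formula about $(K,\Gamma,\operatorname{Log})$, with field variables $\theta$ and with $y\in\Gamma^N$. One can compute finitely many integer polynomials $\gamma_a(\theta)$ and, for each pattern of their signs, a homogeneous semilinear condition $\Psi$ such that*
$$\Phi(\theta,y)\iff\Psi(\ell(\theta),y)$$
*for all $\theta$ with that pattern. Here $\ell(\theta)$ lists $\operatorname{Log}|\gamma_a(\theta)|$ for the nonzero $\gamma_a(\theta)$. In particular, Log maps semialgebraic subsets of $K_{>0}^N$ to semilinear sets.*

*Proof.* Real closed fields with a nontrivial convex valuation admit quantifier elimination [7]. It is effective because the theory is recursively axiomatized. So $\Phi(\theta,\operatorname{Log}\xi)$ is a Boolean combination of conditions $Q>0$ and $\operatorname{Log}|Q|\le\operatorname{Log}|Q'|$, for polynomials of the form $Q=\sum_a\gamma_a(\theta)\xi^a$.

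Given $y$, take any $\xi$ with $\operatorname{Log}\xi=y$. Multiply $\xi_l$ by $t^{D^l}$, where $D$ exceeds all degrees and $t$ is a large real number. This leaves $y$ unchanged.

In each $Q$ that has a nonzero term, consider the terms of largest Log. Their ratios are finite. For large $t$, the one among them that maximizes $\sum_la_lD^l$ exceeds twice the sum of the absolute values of all other terms of $Q$. It therefore determines the sign of $Q$ and $\operatorname{Log}|Q|$. Which term this is depends only on comparisons among the values $\operatorname{Log}|\gamma_a(\theta)|+a\cdot y$. ∎

A *frame of degree $D$* for a sequence $\pi_1,\pi_2,\dots\in K^a$ is a basis $\lambda_1,\dots,\lambda_{N_0}$ of the polynomials over $K$ of degree at most $D$, together with $N\in[N_0]$, such that:

- At every $\pi_i$, the polynomials $\lambda_1,\dots,\lambda_N$ are positive and the others vanish.
- For distinct $l,l'\le N$, the sequence $\operatorname{Log}\big(\lambda_l(\pi_i)/\lambda_{l'}(\pi_i)\big)$ is strictly monotone in $i$.

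The *domain* of the frame is the set of all points that satisfy the first condition.

**Lemma 16 (Frames).** *Fix $D$. For each $\nu\ge2$, let $\mathcal C_\nu$ be a family of finite sequences in $\mathbb R^a$ that is closed under subsequences and has arbitrarily long members. Then one can choose $(\pi_1^\nu,\dots,\pi_\nu^\nu)\in\mathcal C_\nu$ so that the sequence $\pi_i=[\pi_i^\nu]_\nu\in K^a$, and each of its coordinate projections, has a frame of degree $D$.*

*Proof.* Pór's theorem [16, Theorem 1.3] states the following. Given $N\ge2$, $q>1$ and $k$, consider a sufficiently long sequence in $\mathbb R^N$ in which any $N$ vectors are independent. After an invertible linear map, it has a subsequence of length $k$ with positive coordinates in which, for any two coordinates, their ratio or its inverse grows by a factor greater than $q$ at every step.

Map each point of a long member of $\mathcal C_\nu$ to the vector of its monomials of degree at most $D$. By Ramsey's theorem, pass to a long subsequence in which, for each $j\le N_0+1$, either all or none of the $j$-tuples are independent. Let $N$ be the largest $j$ for which all are independent. The vectors then span an $N$-dimensional space, in which we apply Pór's theorem with $q=k=\nu$. If $N=1$, the vectors are equal and we use the polynomial $1$.

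Extend the resulting coordinates to a basis by polynomials that vanish on the subsequence. The conclusion is inherited by subsequences, so by starting with larger $k$ we can treat the projections one after another. The value of $N$ and the directions of growth are the same for ultrafilter-almost all $\nu$. Growth by a factor $\nu$ becomes growth by an infinite factor in $K$. ∎

## Appendix B. Existence of ladders

We prove Theorem 6. By transfer, it suffices to find a real number $B$ and $B$-ladders over $K$ of every ordinary finite length.

**Step 1: Coordinates.** Take $\mathcal Q$ from Lemma 14, and let $D$ bound its degrees. Apply Lemma 16 to the sequences that satisfy (1) with $C=\nu$. We obtain $(p_i,x_i)_{i\ge1}$ over $K$ such that, for $i\ne j$,
$$\operatorname{Log}g(p_i,x_i)+\operatorname{Log}g(p_j,x_j)>\operatorname{Log}g(p_i,x_j)+\operatorname{Log}g(p_j,x_i).\tag{2}$$
We also obtain frames for $(p_i)$ and $(x_i)$. Write $\lambda_1,\dots,\lambda_N$ and $\mu_1,\dots,\mu_{N'}$ for their positive members, and $A',X'$ for the intersections of their domains with $A,X$.

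Let $Z=\{(p,x)\in A'\times X':g(p,x)>0\}$. Define the *feature* of $(p,x)\in Z$ by
$$y=(u,v,\delta)=\big(\operatorname{Log}\lambda(p),\ \operatorname{Log}\mu(x),\ \operatorname{Log}g(p,x)\big).$$
Let $y_i$ be the feature of $(p_i,x_i)$.

On $A'\times X'$, each $Q\in\mathcal Q$ has an expansion $\sum_{l\le N,\,m\le N'}\gamma_{lm}\lambda_l(p)\mu_m(x)$. Any two distinct nonzero terms of an expansion give a *wall*
$$W(u,v)=\operatorname{Log}|\gamma_{lm}/\gamma_{l'm'}|+(u_l-u_{l'})+(v_m-v_{m'}).$$
The wall is *mixed* if $l\ne l'$ and $m\ne m'$, and *pure* otherwise.

By Lemma 15 the set of features is semilinear. Partition it by the signs of its defining functions and of the pure walls. Some part $\sigma$ contains infinitely many $y_i$. Discard the other indices and renumber. The set $\sigma$ is defined by affine equations and strict inequalities. A pure wall is strictly monotone along $(y_i)$, so its constant sign on $\sigma$ is nonzero.

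A *direction* of $\sigma$ is a rational vector annihilated by the linear parts of its equations. For $l\neq l'$ and $m\neq m'$, the functions $u_l-u_{l'}$ and $v_m-v_{m'}$ are nonconstant on $\sigma$. So each is nonzero on some direction. Fix a direction $e$ on which all of them are nonzero.

**Step 2: A piecewise affine function.** Let $\Omega=\sigma\times\sigma$. At $(y,y')\in\Omega$, evaluate walls using $u$ from $y$ and $v$ from $y'$. Every wall is nonconstant on $\Omega$, and only mixed walls can vanish there. For a mixed wall,
$$W(y+\alpha e,\ y'+\beta e)=W(y,y')+a\alpha+b\beta,\qquad a,b\in\mathbb Q\setminus\{0\}.\tag{3}$$

A *chamber* is a nonempty subset of $\Omega$ obtained by prescribing a nonzero sign for every wall. Suppose the features $(y,y')$ of $(p,x),(p',x')\in Z$ lie in a chamber $c$. Then each nonempty expansion of $Q(p,x')$ has a dominant term, determined by $c$. By Lemma 14,
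$$\operatorname{Log}g(p,x')=G_c(y,y'),\tag{4}$$
where $G_c$ is either an affine function or identically $-\infty$. We regard $G_c$ as defined on all of $\Omega$.

Call $\omega\in\Omega$ a *facet point* if some wall $W$ vanishes at $\omega$, and every wall that vanishes at $\omega$ is a rational multiple of $W$ on $\Omega$. Near $\omega$, the sides $W>0$ and $W<0$ lie in two chambers, whose functions we denote by $G_+$ and $G_-$. Call $\omega$ *convex* if both are $-\infty$, or if both are affine and $G_+-G_-=\rho W$ on $\Omega$ for a rational $\rho\ge0$.

At least one of the following holds.

- **Jump.** At some facet point, $G_+(\omega)\ne G_-(\omega)$.
- **Concave bend.** At some facet point, both functions are affine and $G_+-G_-=\rho W$ on $\Omega$ with $\rho<0$.
- **Convexity.** Every facet point is convex.

Indeed, suppose there is no jump, and let $\omega$ be a facet point at which $G_\pm$ are affine. All nearby points of $\Omega$ with $W=0$ are facet points with the same two chambers, so $G_+-G_-$ vanishes at them. Hence it is a rational multiple of $W$ on $\Omega$.

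In the convex case we have
$$G_c(\omega)\le G_{c'}(\omega)\qquad\text{for all chambers }c,c'\text{ and all }\omega\in c'.\tag{5}$$
To see this, first replace $\Gamma$ by $\mathbb R$. Join a generic point of $c$ to a generic point of $c'$ near $\omega$. The segment meets walls only at facet points. Along it, the piecewise defined function is either identically $-\infty$, or continuous with nondecreasing slopes. So it lies above the extension of its first piece, and (5) follows by continuity.

Once all rational coefficients are fixed, the implication from convexity to (5) is a first-order statement about the constant terms, in the language of ordered groups. The theory of nontrivial divisible ordered abelian groups is complete [14]. So the implication also holds in $\Gamma$.

**Step 3: Lifting segments to curves.** Let $y\in\sigma$ and let $e'$ be a direction. We claim that there are an infinite $L\in K$ and a semialgebraic map $[1,L]\to Z$ whose value at $s$ has feature $y+(\operatorname{Log}s)e'$.

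Choose $\operatorname{Log}L>0$ so small that all these features lie in $\sigma$, and choose $\xi$ with $\operatorname{Log}\xi=y$. For each $s$ there are an integer $M$ and a point of $Z$ at which $(\lambda,\mu,g)$ is coordinatewise within a factor $M$ of $(\xi_ls^{e'_l})_l$. By saturation, one $M$ works for all $s$. Choice then gives the map.

We may shrink $L$ as long as it remains infinite. The interval $[1,L]$ always contains all real numbers $s\ge1$.

**Step 4: Jumps and concave bends.** Let $\omega=(y,y')$ be the facet point, and take $a,b$ from (3). Lift $y$ in direction $e/a$, and let $p(s)$ be the point coordinate of the curve. Lift $y'$ in direction $-e/b$, and let $x(t)$ be its query coordinate. At the corresponding features, $W=\operatorname{Log}s-\operatorname{Log}t$. Shrink $L$ so that the walls that are nonzero at $\omega$ keep their signs.

Put $h(s,t)=g(p(s),x(t))$. Along the two curves, $G_\pm$ are the Logs of monomials
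$$h_\pm(s,t)=\zeta_\pm s^{a_\pm}t^{b_\pm},\qquad \zeta_\pm\geq0,\quad\operatorname{Log}\zeta_\pm=G_\pm(\omega),$$
with rational exponents. By (4), $\operatorname{Log}h=\operatorname{Log}h_+$ when $s/t$ is infinite, and $\operatorname{Log}h=\operatorname{Log}h_-$ when $t/s$ is infinite. So every $(s,t)\in[1,L]^2$ satisfies the following for all large integers $M$:
$$\begin{aligned}s\ge Mt&\implies h_+/M\le h\le Mh_+,\\ t\ge Ms&\implies h_-/M\le h\le Mh_-.\end{aligned}\tag{6}$$
By saturation, one integer $M\ge2$ works for all pairs.

*Concave bend.* We may take $\zeta_+=\zeta_-=\zeta>0$. Let $\kappa=-\rho/2>0$, and let $\bar a,\bar b$ be the averages of $a_\pm$ and of $b_\pm$. Then
$$h_\pm=\zeta s^{\bar a}t^{\bar b}(t/s)^{\pm\kappa}.$$
Choose an integer $H\ge M^2$ with $H^\kappa\ge2M^{2+2\kappa}$. Set $s_i=H^i$, $t_i=MH^i$ and $w_i=s_i^{-\bar a}$. Every pair $(s_j,t_i)$ is covered by (6). For $j\ne i$ we get
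$$\frac{w_jh(s_j,t_i)}{w_ih(s_i,t_i)}\le M^{2+2\kappa}H^{-\kappa|i-j|}\le2^{-|i-j|}.$$

*Jump.* Choose the sign of $W$ at the outset so that $G_+(\omega)>G_-(\omega)$. Then $\zeta_-/\zeta_+$ is infinitesimal or zero. Set $H=2M^2$, $s_i=MH^i$, $t_i=H^i$ and $w_i=s_i^{-a_+-1}$. For $j>i$, the first line of (6) bounds the same ratio by $M^2H^{i-j}\le2^{i-j}$. For $j<i$, the second line shows that the ratio is infinitesimal or zero.

In both cases the weights form a real geometric progression with a fixed ratio. After rescaling the weights, $(p(s_i),w_i,x(t_i))_{i\in[k]}$ is a $B$-ladder, with $B$ independent of $k$.

**Step 5: The convex case.** Each mixed wall is strictly monotone in $j$ along $(y_1,y_j)$ and along $(y_j,y_1)$. So we can choose $j>1$ for which both pairs lie in chambers.

Let $\bar y=(y_1+y_j)/2\in\sigma$. The point $(\bar y,\bar y)$ is the midpoint of these two pairs. By (5), (4) and (2), every chamber $c$ satisfies
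$$G_c(\bar y,\bar y)\le\tfrac12\big(\operatorname{Log}g(p_1,x_j)+\operatorname{Log}g(p_j,x_1)\big)<\delta(\bar y),$$
where $\delta(\bar y)$ is the last coordinate of $\bar y$.

Move $\bar y$ by a small positive multiple of $e$. The inequality $G_c(\bar y,\bar y)<\delta(\bar y)$ persists. Every wall that now vanishes at $(\bar y,\bar y)$ has $a+b=0$ in (3). Thus, for small $\alpha\ne\beta$, the pair $(\bar y+\alpha e,\bar y+\beta e)$ lies in a chamber.

Choose $\zeta>0$ with $\max_cG_c(\bar y,\bar y)<\operatorname{Log}\zeta<\delta(\bar y)$. Lift $\bar y$ in direction $e$ to a curve $(p(s),x(s))$. After shrinking $L$:

- $g(p(s),x(s))/\zeta$ is infinite for all $s$.
- By (4), $g(p(s),x(t))\le\zeta$ whenever $\operatorname{Log}s\ne\operatorname{Log}t$.

By saturation there is an integer $M\ge2$ such that the second inequality holds whenever $\max\{s/t,t/s\}\ge M$. Hence $(p(M^i),1,x(M^i))_{i\in[k]}$ is a $1$-ladder for every $k$. This proves Theorem 6. ∎

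## Appendix C. Proofs for the main theorems

### C.1 Proof of Lemma 5

(i) Define the *depth* of $p\in P$ as
$$\min_x\,|\{q\in P:Cf(q,x)\ge f(p,x)\}|.$$
We claim that for every $m\geq 0$,
$$\text{at most }2rm\text{ points have depth at most }m.\tag{7}$$
Depths are positive integers, so we may assume that $m$ is one. Suppose there are $N$ such points. For each, choose a minimizing query $x_p$, and join $p$ to the other such points counted at $x_p$.

This graph has average degree at most $2m-2$. By Turán's theorem it has an independent set of size at least $N/(2m-1)$. Any $r$ independent points, with their queries, are $(r,C)$-isolated. This proves (7).

Hence the $i$-th smallest depth is at least $i/(2r)$. Since $s(p)\le C/\mathrm{depth}(p)$, summing gives (i).

(ii) For each $p$ of positive sensitivity, choose any $x_p$ with $s'(p):=f(p,x_p)/F(x_p)>0$. Let $T=\sum_ps'(p)$. Draw $p_1,\dots,p_r$ independently with probabilities $s'(p)/T$, and put $x_i=x_{p_i}$ and $w_i=1/s'(p_i)$. Then
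$$w_if(p_i,x_i)=F(x_i),\qquad \mathbb E\big[w_jf(p_j,x_i)\mid p_i\big]\le F(x_i)/T\quad(j\ne i).$$
By Markov's inequality, the sequence fails to be $(r,C)$-isolated for $\hat f$ with probability at most $r^2C/T$. It always fails, so $T\le r^2C$. Take the supremum over the choices of $x_p$. ∎

### C.2 Proof of Lemma 7

Let $P_t,L_t$ be the values of $P,L$ in round $t$. By (7), at least half of $P_t$ has depth greater than $|P_t|/(4r)$ in $P_t$. These points pass test (b), so each round removes at least half of the points. Theorem 3 now gives the size bound. Conversely, each point that passes the test has depth at least $|P_t|/(16r)$ in $P_t$.

Fix $x$. Let $N(\tau)$ count the input points with $f(p,x)\ge\tau$, and let $\tilde N(\tau)$ be the corresponding weighted count in the output. A layer $L_t$ with no such point contributes no error. If $L_t$ is the first layer with such a point, then that point's depth gives $N(\tau/C)\ge|P_t|/(16r)$. Therefore
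$$|\tilde N(\tau)-N(\tau)|\le\frac{\varepsilon}{16rC}\sum_{t'\ge t}|L_{t'}|\le\frac{\varepsilon|P_t|}{16rC}\le\frac\varepsilon C\,N(\tau/C).$$
Integrating over $\tau>0$ bounds the error by $\varepsilon F(x)$.

For semialgebraic $f$, test (b) is a fixed first-order condition on $p$ and the constantly many points of $R$. After quantifier elimination it takes constant time. The total time is $O(\sum_t|P_t|)=O(n)$. ∎

### C.3 Proof of Theorem 8

If $f$ is isolating then so is $\hat f$. The three cases are therefore exclusive and exhaustive.

**Upper bounds.** Lemma 5 gives the sensitivity bounds, and Lemma 7 gives the construction in case (ii).

In case (i), regard a weighted set of size $m$ as an input for $\hat f$. By Lemma 7 there is a constant $K_0$ such that, for $m>K_0$, Algorithm 1 with error $\sqrt{K_0/m}$ returns at most $m/2$ points. Repeat this while $m>64K_0/\varepsilon^2$.

Successive error parameters grow by a factor of at least $\sqrt2$, and the last is below $\varepsilon/8$. Their sum is at most $\varepsilon/2$. So the result is an $\varepsilon$-coreset of size $O(\varepsilon^{-2})$.

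For the running time, first apply Algorithm 1 twice with error $\varepsilon/6$. This takes $O(n)$ time and leaves $m=O(\log\log n)$ points. Then run the halving procedure with error $\varepsilon/6$, finding approximations by exhaustive search. This takes $2^{O(m)}=O(n)$ time.

**Lower bounds.** Let $0<\eta<(1-\varepsilon)/4$. Suppose that positive integers $n_i$ and pairs $(p_i,x_i)_{i\in[k]}$ satisfy $f(p_i,x_i)>0$ and
$$\sum_{j\ne i}n_jf(p_j,x_i)\le\eta\,n_if(p_i,x_i)\qquad\text{for all }i.\tag{8}$$
Take $n_i$ copies of each $p_i$. The total sensitivity of this input is at least $k/(1+\eta)$.

Let a coreset give total weight $V_j$ to the copies of $p_j$. The query $x_j$ shows that $V_j\le(1+\varepsilon)(1+\eta)n_j\le4n_j$. If $V_i=0$, then the coreset's cost at $x_i$ is at most $4\eta\,n_if(p_i,x_i)<(1-\varepsilon)F(x_i)$, a contradiction. So the coreset has at least $k$ points.

In case (iii), an $(n,n/\eta)$-isolated sequence satisfies (8) with $k=n$ and $n_i=1$. Hence $m_f(n,\varepsilon)=n$, and letting $\eta\to0$ gives $t_f(n)=n$.

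In case (ii), multiply the isolation inequalities of $\hat f$ for $(i,j)$ and $(j,i)$. The weights cancel, so $f$ satisfies (1) for all $r,C$. By Definition 1(i), so does $g$. Theorem 6 gives $B$-ladders for $g$.

Keep every $\ell$-th element of a ladder of length $\ell k$, renumber, and put $n_i=\lceil w_i^z\rceil\le2w_i^z$. Then (8) holds provided that
$$\frac{4c_2}{c_1}\sum_{j\ge1}2^{-\ell zj}\le\eta.$$
This is true for some $\ell$ independent of $k$. The input has at most $2kB^{\ell zk}$ points, so we may take $k=\Omega(\log n)$. ∎

## Appendix D. Deciding the case

A *chain* of a binary relation $R$ is a sequence with $R(\pi_i,\pi_j)$ for all $i<j$.

The loss $f$ is isolating exactly when $g$ is, and likewise for $\hat f$ and $\hat g$. Moreover, $g$ is isolating exactly when the following relation between $(p,x,C)$ and $(p',x',C')$ has arbitrarily long chains:
$$C\ge1,\quad C'\ge C+1,\quad g(p,x)>Cg(p',x),\quad g(p',x')>Cg(p,x').$$
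The same applies to $\hat g$. To prove Theorem 9, it thus suffices to test a binary semialgebraic relation $R$ over $\mathbb Q$ for arbitrarily long chains.

**Step 1: Reduction to semilinear relations.** Let $D$ bound the degrees of the polynomials defining $R$, and let $\theta$ list the coefficients of $\lambda_1,\dots,\lambda_{N_0}$. For $N\le N_0$, define the domain as for a frame, and give a point $\pi$ of the domain the feature $(\operatorname{Log}\lambda_l(\pi))_{l\le N}$. Let $\Phi_N(\theta,y,y')$ say that:

- The $\lambda_l$ form a basis.
- Both $y$ and $y'$ are features.
- $R(\pi,\pi')$ holds for all $\pi,\pi'$ with these features.

A finite chain of $\Phi_N(\theta,\cdot,\cdot)$ lifts to a chain of $R$ over $K$, and transfers to $\mathbb R$.

Conversely, suppose $R$ has arbitrarily long chains. Lemma 16 gives an infinite chain with a frame. Expand the defining polynomials in the products $\lambda_l(\pi)\lambda_m(\pi')$, and form walls as in Appendix B. A wall that involves only $y_i$ vanishes for at most one $i$. Any other wall vanishes for at most one $j$ when $i$ is fixed. So we can greedily select an infinite subsequence whose pairs $i<j$ avoid all walls. Features then determine all signs, which gives an infinite chain of some $\Phi_N(\theta,\cdot,\cdot)$.

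Apply Lemma 15 to $\Phi_N$. For each sign pattern, apply it again to compute the homogeneous semilinear set of attainable vectors $\ell(\theta)$. Append $\ell$ to $y$, and require that $\ell=\ell'$ and that $\ell$ is attainable.

We obtain finitely many homogeneous semilinear relations, one of which has arbitrarily long chains if and only if $R$ does. By completeness of the theory of $\Gamma$, we may read these relations over $\mathbb R$.

**Step 2: Semilinear relations.** We claim that a homogeneous semilinear relation $\Psi$ has arbitrarily long chains if and only if
$$\exists M>1\ \ \forall L\ \ \exists Y^0,Y^+,Y^-\ \ \forall s,t\in[1,L]:\quad t\ge Ms\implies\Psi(Y(s),Y(t)),\tag{9}$$
where $Y(s)=Y^0+sY^++Y^-/s$. Tarski's procedure decides (9), so the claim completes the proof. If (9) holds, the points $Y(M^i)$ give arbitrarily long chains.

For the converse, Lemma 16 gives an infinite chain $(y_i)$ over $K$ with a frame of degree $1$. Any nonzero combination of the positive frame members has the same dominant term for all large $i$. Apply this to the expansion of the polynomial $1$. After discarding finitely many indices, we may replace its dominant frame member by $1$.

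Every other positive member then has strictly increasing or strictly decreasing Log. Expanding the coordinates and grouping terms gives
$$y_i=y_i^0+y_i^{+1}+y_i^{-1},$$
where the three parts use the constant, increasing and decreasing members, respectively.

The relation $\Psi$ is defined by the signs of forms $\alpha(y)+\beta(y')$. For each of them consider the sequences
$$(\alpha+\beta)(y_i^0),\qquad\alpha(y_i^{\pm1}),\qquad\beta(y_i^{\pm1}).$$
We call these its *terms*, and call the superscript the *type* of the term.

After discarding finitely many indices, each term is identically zero or has a constant nonzero sign. In the latter case, the Log of its absolute value is constant, strictly increasing or strictly decreasing, according to its type. By Ramsey's theorem we may also assume:

- Each defining form has the same sign on all pairs $(y_i,y_j)$ with $i<j$.
- For terms $\varphi,\psi$, the comparison of $\operatorname{Log}|\varphi(i)|$ with $\operatorname{Log}|\psi(j)|$ depends only on whether $i<j$, $i=j$ or $i>j$.

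For nonzero terms write $\varphi\succ\psi$ if $\operatorname{Log}|\varphi(i)|>\operatorname{Log}|\psi(j)|$ for all $i,j$. The *rank* of $\varphi$ is the number of terms below it. We need two facts.

*(a) $\psi\succ\varphi$ exactly when $\psi$ has the larger rank.* One direction is transitivity. If $\psi\not\succ\varphi$, then $\operatorname{Log}|\varphi(i)|\ge\operatorname{Log}|\psi(j)|$ for some $i,j$, and this persists when both indices are shifted upward equally. So any $\chi\prec\psi$ satisfies $\operatorname{Log}|\varphi(i')|>\operatorname{Log}|\chi(j')|$ for all large $i'$ and all $j'$. This covers all three index orders. Hence $\chi\prec\varphi$, and $\varphi$ has at least the rank of $\psi$.

*(b) Terms of equal rank have equal type.* Suppose $\varphi$ has a larger type than $\psi$. Then $\operatorname{Log}|\varphi(i)|-\operatorname{Log}|\psi(j)|$ increases strictly when both indices increase. Any index order can be reached from any other in this way. So the difference has one nonzero sign for all $i,j$, and the ranks differ.

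Let $\tau_r$ be the type of the terms of rank $r$. There is a real vector $E_r$ on which:

- The linear form of each term of rank $r$ has the sign of that term.
- The linear form of each term of type $\tau_r$ that is zero or has lower rank vanishes.

Otherwise, by Farkas' lemma, a nontrivial nonnegative combination of the sign-corrected forms of the first kind is a real combination of forms of the second kind. Evaluating at $y_1^{\tau_r}$ contradicts (a).

Set $Y(s)=\sum_rH^rs^{\tau_r}E_r$. For a defining form,
$$\alpha(Y(s))+\beta(Y(t))=\sum_rH^r\big(\alpha(E_r)s^{\tau_r}+\beta(E_r)t^{\tau_r}\big).$$
If all its terms are zero, both this sum and the form on the chain vanish. Otherwise let $r$ be the largest rank among its terms. The coefficients of higher powers of $H$ vanish.

If only one of its terms has rank $r$, that term gives both the sign on the chain and the sign of the coefficient of $H^r$.

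Otherwise, by (b), there are exactly two: an $\alpha$-term and a $\beta$-term of a common type $\pm1$. Neither is $\succ$ the other. Increasing $j$ then shows that on pairs $i<j$, the $\beta$-term dominates for type $+1$ and the $\alpha$-term dominates for type $-1$. The same term gives the sign of the coefficient of $H^r$ when $t\ge Ms$, for an $M$ that depends only on the vectors $E_r$.

For each $L$, a sufficiently large $H$ now reproduces all signs of the chain on the compact set $\{(s,t)\in[1,L]^2:t\ge Ms\}$. This proves (9), and Theorem 9. ∎

## Appendix E. Proofs for the applications

**Corollary 10.** If no such $r,C$ exist, then $g$ satisfies the hypothesis of Theorem 6, and Appendix C.3 gives the lower bound $\Omega(\log n)$. Conversely, outside the constant case $\hat f$ is isolating. Multiplying its isolation inequalities shows that no such $r,C$ exist. ∎

**Corollary 11.** Among any $d+1$ points, one is a linear combination of the others with coefficients in $[-1,1]$. For that point, $|p_i^Tx|\le d\max_{j\ne i}|p_j^Tx|$ for every $x$. The Huber and Tukey losses of $t$ are comparable to $\min\{t^2,|t|\}$ and $\min\{t^2,1\}$. Hence none of the three losses is isolating.

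Let $p_i=H^ie_1$ and $x_i=H^{-i}e_1+e_2$. For each loss, $f(p_i,x_i)=\Theta(1)$, while $f(p_i,x_j)f(p_j,x_i)=O(1/H)$ for $i\ne j$. Corollary 10 excludes the constant case. ∎

For the first loss, (8) holds explicitly with $n_i=\lceil H^{(k-i)/2}\rceil$ and large $H$. Adding sufficiently short vectors makes the input full-dimensional and keeps its total sensitivity $\Omega(k)$. In [19], $\gamma=\max\{1,\,2\pi d^{|1/2-1/z|}/\|DV^T\|_2\}$, where $\sum_p|p^Tx|\le\sqrt d\,\|DV^Tx\|_2$. Here $\|DV^T\|_2\ge H/\sqrt d$, so $\gamma=1$ for large $H$.

**Corollary 12.** The loss is semialgebraic. By [21, Theorems 11 and 12], its total sensitivity is $O(\log n)$ for fixed $k$, and is $\Omega(\log n)$ for two lines in the plane. Apply Theorem 8. ∎

**Proposition 13.** Write $h(t)=1+\max\{0,\ln t\}$. The function $t\,h(t)$ is continuous with nondecreasing slope, which gives convexity.

*Lower bound.* Fix a large constant $H$. For $i,j\in[k]$ put
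$$T=H^k,\qquad p_j=e^{-jT},\qquad x_i=e^{(i+1)T},\qquad n_j=\lceil H^j/p_j\rceil.$$
Within a factor $2$, the value $n_jf(p_j,x_i)/x_i$ equals $H^j(1+(i+1-j)T)$ for $j\le i$, and $H^j$ for $j>i$. Thus (8) holds with $\eta=O(1/H)$. The logarithm of the input size is $O(kH^k)$, so we may take $k=\Omega(\log\log n)$.

*Upper bound.* Discard all $p<\varepsilon p_{\max}/n$. Since $h$ is nondecreasing, this loses at most $\varepsilon F(x)$. Arrange the remaining points in decreasing order along $[0,1]$, giving each an interval of length proportional to $p$.

For each $x$, the values $h(px)$ define a nonincreasing step function on $[0,1]$. Its maximum is at most $R=1+\ln(n/\varepsilon)$ times its minimum. The remaining cost is $xI\sum p$, where $I$ is the integral of this function.

Cut $[0,1]$ at the points $(\varepsilon/R)(1+\varepsilon)^j$, $j\ge0$, and let $\tilde I\le I$ be the Riemann sum that uses right endpoints. The first interval contributes at most $\varepsilon I$ to $I$. Each later interval contributes at most $1+\varepsilon$ times the preceding term of $\tilde I$. Hence $(1-\varepsilon)I\le(1+\varepsilon)\tilde I$.

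The endpoints do not depend on $x$. They therefore define an $O(\varepsilon)$-coreset of size $O(\varepsilon^{-1}\log(2R/\varepsilon))=O_\varepsilon(\log\log n)$. Rescaling $\varepsilon$ completes the proof. ∎
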